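\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}
\usepackage{amsthm}
\usepackage{hyperref}

\title{Optimal Online Solution of Tropical Optimization Problems with Changing Boundary Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\maketitle

\begin{abstract}
We study tropical optimization problems whose data are revised repeatedly. Each problem is to minimize a Chebyshev-type function of $n$ variables under boundary constraints, and its solution set need not be convex. A solution must be selected before the next revision is known, so as to keep the total displacement close to the least one achievable with hindsight. We prove that the best ratio a deterministic rule can guarantee in the Chebyshev norm is exactly $2n-1$. It is attained by a direct formula that uses only the current data and the previous solution. Revisions of the upper boundaries alone force this ratio, whereas lower boundaries, in the absence of upper ones, can be followed without any loss. The guarantee extends to all closed tropically convex sets and all $\ell_{s}$ norms. For penalty functions with tropically convex sublevel sets, we obtain the ratio $3n$ and show that it cannot be improved by more than $O(\sqrt{n})$. The results are applied to Chebyshev approximation and illustrated numerically.
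\\

\textbf{Key-Words:} tropical optimization problem, boundary constraint, tropical convexity, online algorithm, competitive ratio, Chebyshev approximation.
\\

\textbf{MSC (2020):} 90C24, 15A80, 68W27, 41A50, 90B35
\end{abstract}

\section{Introduction}

Tropical mathematics, in which the maximum plays the role of addition, has long served as a language for scheduling and synchronization. Its methods and applications are described in the monographs \cite{CuninghameGreen1979,Baccelli1992,Butkovic2010}.

One of its basic optimization problems is to choose start times within given boundaries so that the resulting completion times deviate from due dates as little as possible. Zimmermann \cite{Zimmermann1984} solved this problem by a threshold algorithm. Krivulin and Zimmermann \cite{KZ2013} found direct solutions to two related problems. For the first, they described a whole box of optimal vectors. For the second, which has only a lower boundary, they gave one optimal vector out of many.

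The choice among optimal vectors starts to matter when the boundaries are revised again and again, and every change of the schedule has a cost. We ask which vector should then be taken, and how much is lost by not knowing the future revisions. For ordinary convex sets, questions of this kind form the subject of convex body chasing \cite{Friedman1993,Bubeck2019,Argue2021,Sellke2020,Christianson2026}. However, the solution sets of tropical problems need not be convex, and we know of no earlier bound on the loss for them.

In this paper, we answer the question in terms of the competitive ratio, which compares the total displacement with the least one possible in hindsight. If there is no upper boundary and only the lower one moves, the vector offered in \cite{KZ2013} turns out to lose nothing. With upper boundaries, the best ratio in dimension $n$ is exactly $2n-1$, for both the Chebyshev and the rectilinear norm. One rule attains this ratio for all closed tropically convex sets, and the same rule is asymptotically optimal in every other $\ell_{s}$ norm. If the requirements may be violated at a price, the best ratio in the Chebyshev norm lies between $3n-O(\sqrt{n})$ and $3n$.

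Our approach combines the known projection onto a max-plus convex set \cite{Cohen2005} with a potential function. In the Chebyshev case, the potential is the asymmetric tropical distance \cite{Comaneci2024}, whose additivity along tropical projections is due to Luo \cite{Luo2018}. We extend the projection from sets to penalty functions, and then construct sequences of problems that show the resulting bounds to be sharp or nearly so.

The material is arranged as follows. Section~\ref{S-NPR} fixes the notation and proves two auxiliary results. Section~\ref{S-OP} formulates the problems and reviews earlier work. The main results are established in Section~\ref{S-OS}. Direct formulae and numerical examples follow in Section~\ref{S-AE}.

\section{Notation and Preliminary Results}
\label{S-NPR}

This section collects the algebraic notation, which is mainly that of \cite{KZ2013}, and derives the inequality behind our upper bounds.

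\subsection{Matrix and Vector Algebra}

We work over the semifield $\mathbb{R}_{\max,+}$, that is, the set $\mathbb{R}\cup\{-\infty\}$ with $\max$ as addition $\oplus$ and $+$ as multiplication. A vector is regular if all its components are finite. A matrix is regular if every row and every column has a finite entry.

Since both kinds of arithmetic are needed, we agree that a product is tropical exactly when one of its factors is a vector or a matrix. Thus, for a real $\alpha$,
$$
(\bm{A}\bm{x})_{i}=\max_{j}(a_{ij}+x_{j}),
\qquad
(\alpha\bm{x})_{j}=x_{j}+\alpha,
\qquad
(\alpha^{-1}\bm{x})_{j}=x_{j}-\alpha.
$$
Products of scalars, and the signs $+$, $-$ and $\sum$, have their ordinary meaning. Vector inequalities and the operation $\oplus$ on vectors are component-wise.

The conjugate transpose of a regular column vector $\bm{x}$ is the row $\bm{x}^{-}$ with components $-x_{j}$, and similarly for rows. Hence $\bm{x}^{-}\bm{y}=\max_{j}(y_{j}-x_{j})$, and $(\bm{x}^{-}\oplus\bm{y}^{-})^{-}$ is the component-wise minimum of regular vectors $\bm{x}$ and $\bm{y}$.

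Let a matrix $\bm{A}$ and vectors $\bm{p}$, $\bm{q}$, $\bm{x}$ be regular. Written out in components, the definitions give, for every real $r$,
\begin{equation}
\bm{q}^{-}\bm{A}\bm{x}\leq r
\iff
\bm{x}\leq r(\bm{q}^{-}\bm{A})^{-},
\qquad
(\bm{A}\bm{x})^{-}\bm{p}\leq r
\iff
\bm{A}\bm{x}\geq r^{-1}\bm{p}.
\label{E-res}
\end{equation}

\subsection{Norms}

Our main measure of displacement is the Chebyshev distance
$$
\rho(\bm{x},\bm{y})=\bm{y}^{-}\bm{x}\oplus\bm{x}^{-}\bm{y}=\|\bm{x}-\bm{y}\|_{\infty}.
$$
More generally, $\|\cdot\|$ denotes any norm on $\mathbb{R}^{n}$ such that
\begin{equation}
\|\bm{v}\|_{\infty}\leq\|\bm{v}\|\leq\|\bm{v}\|_{1}.
\label{I-norm}
\end{equation}
A norm is absolute if it depends only on the absolute values of the components.

We put $\varphi=\|(1,\ldots,1)^{T}\|\geq1$ and define
$$
\sigma(\bm{v})=\max\{0,v_{1},\ldots,v_{n}\},
\qquad
\Phi(\bm{v})=(n+\varphi)\sigma(\bm{v})-\sum_{j=1}^{n}v_{j},
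\qquad
\kappa=\max_{\|\bm{v}\|\leq1}\Phi(\bm{v}).
$$
The function $\Phi$ is nonnegative, subadditive and positively homogeneous in the ordinary sense. Therefore,
\begin{equation}
\Phi(\bm{z}'-\bm{x})\leq\Phi(\bm{z}-\bm{x})+\kappa\|\bm{z}'-\bm{z}\|
\qquad
\text{for all }\bm{x},\bm{z},\bm{z}'\in\mathbb{R}^{n}.
\label{I-Lip}
\end{equation}

\begin{lemma}
\label{L-kappa}
For every absolute norm that satisfies \eqref{I-norm}, we have $\kappa\leq2n-1$. For the $\ell_{s}$ norm, $\kappa\leq n+n^{1/s}+n^{1-1/s}-2$. For the tropical norm $\|\bm{v}\|=\sigma(\bm{v})+\sigma(-\bm{v})$, we have $\kappa\leq n$.
\end{lemma}
\begin{proof}
Let $\psi$ be the maximum of $\|\bm{v}\|_{1}$ over $\|\bm{v}\|\leq1$. Every $\bm{v}$ in this ball satisfies $\sigma(\bm{v})\leq1$ and $2\sigma(\bm{v})-\sum_{j}v_{j}\leq\|\bm{v}\|_{1}\leq\psi$, whence
$$
\kappa\leq n+\varphi+\psi-2.
$$
For the $\ell_{s}$ norm, it remains to substitute $\varphi=n^{1/s}$ and $\psi=n^{1-1/s}$.

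For an absolute norm, $\psi$ is attained at a vector with $0\leq v_{j}\leq1$. The triangle inequality and \eqref{I-norm} yield $\varphi\leq\|\bm{v}\|+\sum_{j}(1-v_{j})\leq1+n-\psi$, and thus $\kappa\leq2n-1$.

For the tropical norm, $\varphi=1$, and $\Phi(\bm{v})$ is the sum of the $n+1$ numbers $\sigma(\bm{v})$ and $\sigma(\bm{v})-v_{j}$. None of them exceeds $\|\bm{v}\|$, and at least one is zero.
\end{proof}

\subsection{Convex Sets and Penalties}

A set $K\subseteq\mathbb{R}^{n}$ is tropically convex \cite{Zimmermann1977,Cohen2005} if $\bm{x}\oplus\alpha\bm{y}\in K$ whenever $\bm{x},\bm{y}\in K$ and $\alpha\leq0$. By induction, such a set contains every combination $\alpha_{0}\bm{z}^{(0)}\oplus\cdots\oplus\alpha_{k}\bm{z}^{(k)}$ of its elements with $\max_{i}\alpha_{i}=0$.

We call $f\colon\mathbb{R}^{n}\to[0,+\infty]$ a \emph{penalty} if it is finite somewhere and all its sublevel sets $\{\bm{x}:f(\bm{x})\leq r\}$ are closed and tropically convex. An example is the indicator of a nonempty closed tropically convex set, which equals $0$ on the set and $+\infty$ elsewhere.

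Given a penalty $f$, a number $\beta>0$ and a vector $\bm{x}\in\mathbb{R}^{n}$, we introduce the finite nonnegative numbers
\begin{align*}
\delta_{0}&=\inf_{\bm{z}}\{\sigma(\bm{z}-\bm{x})+\beta f(\bm{z})\},
\\
\delta_{j}&=\inf_{\bm{z}}\{\sigma(\bm{z}-\bm{x})+x_{j}-z_{j}+\beta f(\bm{z})\},
\qquad j=1,\ldots,n,
\end{align*}
and define the \emph{update} of $\bm{x}$ as the vector $\bm{y}$ with the components
\begin{equation}
y_{j}=x_{j}+\delta_{0}-\delta_{j}.
\label{E-update}
\end{equation}

\begin{lemma}
\label{L-step}
For every $\bm{z}$ with $f(\bm{z})<+\infty$, the update satisfies
\begin{equation}
\max\{\|\bm{y}-\bm{x}\|,\ \beta f(\bm{y})\}
\leq
\Phi(\bm{z}-\bm{x})-\Phi(\bm{z}-\bm{y})+(n+\varphi)\beta f(\bm{z}).
\label{I-step}
\end{equation}
If $f$ is the indicator of $K$, then $\delta_{0}$ is the least $\theta\geq0$ for which $K$ contains a vector $\bm{z}\leq\theta\bm{x}$, and $\bm{y}$ is the greatest such vector for $\theta=\delta_{0}$.
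\end{lemma}
\begin{proof}
Put $D=\varphi\delta_{0}+\delta_{1}+\cdots+\delta_{n}$. We show that $D$ separates the two sides of \eqref{I-step}. The bound $\|\bm{y}-\bm{x}\|\leq D$ follows from \eqref{E-update}, the triangle inequality and \eqref{I-norm}.

To bound $f(\bm{y})$, fix $\varepsilon>0$. For $k=0,\ldots,n$, take a vector $\bm{z}^{(k)}$ at which the expression defining $\delta_{k}$ is at most $\delta_{k}+\varepsilon$. This expression is not less than $\beta f(\bm{z}^{(k)})$, and so $\beta f(\bm{z}^{(k)})\leq D+\varepsilon$. Set
$$
c_{k}=\sigma(\bm{z}^{(k)}-\bm{x})+\beta f(\bm{z}^{(k)}),
\qquad
c=\min_{k}c_{k},
\qquad
v_{j}=\max_{k}(z_{j}^{(k)}+c-c_{k}).
$$
The vector $\bm{v}$ is a tropical convex combination of the $\bm{z}^{(k)}$, which implies $\beta f(\bm{v})\leq D+\varepsilon$. By the choice of these vectors,
$$
\delta_{0}\leq c\leq\delta_{0}+\varepsilon,
\qquad
\delta_{j}\leq\min_{k}(c_{k}+x_{j}-z_{j}^{(k)})\leq\delta_{j}+\varepsilon.
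$$
The last minimum equals $x_{j}+c-v_{j}$, and therefore $|v_{j}-y_{j}|\leq\varepsilon$. Since its sublevel sets are closed, $f$ is lower semicontinuous. Letting $\varepsilon\to0$, we obtain $\beta f(\bm{y})\leq D$.

Now take any $\bm{z}$ with a finite penalty. The number $\sigma(\bm{z}-\bm{x})+\beta f(\bm{z})-\delta_{0}$ is nonnegative by the definition of $\delta_{0}$. By the definition of $\delta_{j}$, it is at least $z_{j}-x_{j}+\delta_{j}-\delta_{0}=z_{j}-y_{j}$. Consequently,
\begin{equation}
\sigma(\bm{z}-\bm{y})\leq\sigma(\bm{z}-\bm{x})+\beta f(\bm{z})-\delta_{0}.
\label{I-sigma}
\end{equation}
We multiply this inequality by $n+\varphi$ and subtract the identity
$$
\sum_{j=1}^{n}(z_{j}-y_{j})=\sum_{j=1}^{n}(z_{j}-x_{j})-n\delta_{0}+\sum_{j=1}^{n}\delta_{j}.
$$
The result is $\Phi(\bm{z}-\bm{y})\leq\Phi(\bm{z}-\bm{x})+(n+\varphi)\beta f(\bm{z})-D$, which proves \eqref{I-step}.

Finally, let $f$ be the indicator of $K$. Then $\bm{y}\in K$ because $f(\bm{y})$ is finite, and $\bm{y}\leq\delta_{0}\bm{x}$ because $\delta_{j}\geq0$. If $\bm{z}\in K$, $\theta\geq0$ and $\bm{z}\leq\theta\bm{x}$, then $\delta_{0}\leq\sigma(\bm{z}-\bm{x})\leq\theta$. For $\theta=\delta_{0}$, inequality \eqref{I-sigma} gives $\sigma(\bm{z}-\bm{y})\leq0$, that is, $\bm{z}\leq\bm{y}$.
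\end{proof}

For an indicator, the update does not depend on $\beta$ and is the projection of \cite{Cohen2005}. In this case and with $\varphi=1$, the decrease of $\Phi$ by $D$ is the additivity property found in \cite{Luo2018}.

\section{Optimization Problems}
\label{S-OP}

Suppose that $\bm{A}$ is a regular $m\times n$ matrix, $\bm{p}$, $\bm{q}$ and $\bm{h}$ are regular vectors, and $\bm{g}\leq\bm{h}$. The underlying problem is to find vectors $\bm{x}\in\mathbb{R}^{n}$ that
\begin{equation}
\begin{aligned}
&\text{minimize}&&\bm{q}^{-}\bm{A}\bm{x}\oplus(\bm{A}\bm{x})^{-}\bm{p},
\\
&\text{subject to}&&\bm{g}\leq\bm{x}\leq\bm{h}.
\end{aligned}
\label{P-static}
\end{equation}

For $\bm{q}=\bm{p}$, the objective is the error $\rho(\bm{A}\bm{x},\bm{p})$, and the problem is that of \cite{Zimmermann1984}. For the identity matrix, the solution set is a box \cite[Theorem~2]{KZ2013}. With the upper boundary removed, \cite[Theorem~3]{KZ2013} states that the minimum $\mu$ and one of the solutions are given by
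\begin{equation}
\mu=\Delta\oplus\bm{q}^{-}\bm{A}\bm{g},
\qquad
\bm{x}=\mu\bm{u},
\qquad\text{where}\quad
\bm{u}=(\bm{q}^{-}\bm{A})^{-},
\quad
2\Delta=(\bm{A}\bm{u})^{-}\bm{p}.
\label{E-KZ}
\end{equation}

The general case is described by a routine threshold argument. By \eqref{E-res}, the feasible vectors with objective value at most $r$ form the set
$$
S(r)=\{\bm{x}\in\mathbb{R}^{n}:\bm{g}\leq\bm{x}\leq\bm{w}(r),\ \bm{A}\bm{x}\geq r^{-1}\bm{p}\},
\qquad
\bm{w}(r)=(r^{-1}\bm{q}^{-}\bm{A}\oplus\bm{h}^{-})^{-}.
$$
This set is nonempty if and only if it contains $\bm{w}(r)$. As $w_{j}(r)=\min\{r+u_{j},h_{j}\}$, the minimum in \eqref{P-static} is
\begin{equation}
\mu
=
\bm{q}^{-}\bm{A}\bm{g}
\oplus
\max_{i}\min_{j:\,a_{ij}>-\infty}
\max\left\{\frac{p_{i}-a_{ij}-u_{j}}{2},\ p_{i}-a_{ij}-h_{j}\right\}.
\label{E-mu}
\end{equation}
Each set $S(r)$, including the solution set $S(\mu)$, is closed. With any of its elements $\bm{x}$, it contains all vectors between $\bm{x}$ and $\bm{w}(r)$, and so it is tropically convex.

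We now let the data change. Given an initial vector $\bm{x}_{0}$ and nonempty sets $K_{1},\ldots,K_{T}$, such as the solution sets of successive problems \eqref{P-static}, we have to
\begin{equation}
\begin{aligned}
&\text{minimize}&&M(\bm{x})=\sum_{t=1}^{T}\|\bm{x}_{t}-\bm{x}_{t-1}\|,
\\
&\text{subject to}&&\bm{x}_{t}\in K_{t},\quad t=1,\ldots,T.
\end{aligned}
\label{P-sets}
\end{equation}

An \emph{online rule} determines $\bm{x}_{t}$ from $\bm{x}_{0}$ and the data of the first $t$ steps. All rules in this paper are deterministic. A rule is \emph{$c$-competitive} if $M(\bm{x})\leq cM(\bm{z})+c_{0}$ for every feasible sequence $\bm{z}_{t}$ with $\bm{z}_{0}=\bm{x}_{0}$, where $c_{0}$ does not depend on the data.

Neither the greatest solution nor an arbitrary nearest one gives a competitive rule. Indeed, take $\bm{A}=(0,0,0)$, $p=q=2$, $\bm{g}=(0,0,0)^{T}$ and $\bm{x}_{0}=(2,0,2)^{T}$, and let $\bm{h}_{t}$ alternate between $(0,2,2)^{T}$ and $(2,0,2)^{T}$. Each solution set consists of two perpendicular segments. The vector $\bm{x}_{t}=\bm{h}_{t}$ is the greatest solution, and is also nearest to $\bm{x}_{t-1}$ in the Chebyshev distance. This choice costs $2T$, although the single vector $(0,0,2)^{T}$ solves all the problems.

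For ordinary convex sets, problem \eqref{P-sets} was posed by Friedman and Linial \cite{Friedman1993}. A finite ratio in every dimension was first obtained in \cite{Bubeck2019}, and linear ratios in \cite{Argue2021,Sellke2020}. Sellke's ratio $n$ holds in every norm, and sequences of faces of a cube show that it is optimal in the Chebyshev norm \cite{Sellke2020}. A lower bound of order $n$ is now known for all norms \cite{Christianson2026}. The proper faces of a cube centered at the origin are solution sets of \eqref{P-static} with the identity matrix and $\bm{p}=\bm{q}=(0,\ldots,0)^{T}$. Thus the first problem of \cite{KZ2013} has the optimal Chebyshev ratio $n$.

These results do not cover general matrices, because the algorithms rely on ordinary convexity. The general bounds for nonconvex sets depend on the number of points in the space \cite{Borodin1992} or in each set \cite{Coester2026}, and both are infinite here. Closest to our rule is the algorithm of Koufogiannakis and Young \cite{Koufogiannakis2013}, which meets nonconvex covering constraints by raising variables simultaneously. In their setting, the sets are closed upwards and the variables never decrease.

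We also consider a version of \eqref{P-sets} in which the sets are replaced by penalties $f_{1},\ldots,f_{T}$, and one has to
\begin{equation}
\begin{aligned}
&\text{minimize}&&C(\bm{x})=\sum_{t=1}^{T}\bigl(\rho(\bm{x}_{t},\bm{x}_{t-1})+f_{t}(\bm{x}_{t})\bigr).
\end{aligned}
\label{P-pen}
\end{equation}
Competitiveness is defined as before, with $C$ in place of $M$. For instance, $f_{t}$ may be any nonnegative, continuous and nondecreasing function of the objective in \eqref{P-static}, extended by $+\infty$ outside the boundaries.

For ordinary convex functions, the ratio $n+1$ is attained in \cite{Sellke2020} by a rule that uses the whole history. The idea of balancing the displacement against the penalty, which inequality \eqref{I-step} also expresses, appears in \cite{Bansal2015,Chen2018}.

\section{Online Solutions}
\label{S-OS}

This section presents the main results. We treat lower boundaries first, then the general problem \eqref{P-sets}, and finally problem \eqref{P-pen}.

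\subsection{Revision of a One-Sided Boundary}

In the absence of an upper boundary, the particular solution \eqref{E-KZ} is as good as any choice made with hindsight.

\begin{lemma}
\label{L-lower}
Let $K_{t}$ be the solution sets of problems \eqref{P-static} without the upper boundary, where $\bm{A}$ and $\bm{q}$ are fixed, and $\bm{g}$ and $\bm{p}$ may depend on $t$. Let $\mu_{t}$ be the corresponding minima, and $\bm{x}_{0}=\mu_{0}\bm{u}$ for some real $\mu_{0}$.

Then the sequence $\bm{x}_{t}=\mu_{t}\bm{u}$ attains the minimum in \eqref{P-sets} for the Chebyshev norm.
\end{lemma}
\begin{proof}
Take a solution $\bm{z}$ of one of the problems and put $r=\bm{q}^{-}\bm{A}\bm{z}$, so that $\bm{q}^{-}\bm{A}\bm{g}\leq r\leq\mu$. By \eqref{E-res}, we have $\bm{z}\leq r\bm{u}$, and hence $\mu\geq(\bm{A}\bm{z})^{-}\bm{p}\geq2\Delta-r$. Whether $\mu$ equals $\bm{q}^{-}\bm{A}\bm{g}$ or $\Delta$, it follows that $r=\mu$.

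Thus every feasible sequence satisfies $\bm{q}^{-}\bm{A}\bm{z}_{t}=\mu_{t}$, and this also holds for $t=0$. Since the function $\bm{q}^{-}\bm{A}\bm{z}=\max_{j}(z_{j}-u_{j})$ is nonexpansive in the Chebyshev distance,
$$
\rho(\bm{z}_{t},\bm{z}_{t-1})\geq|\mu_{t}-\mu_{t-1}|=\rho(\bm{x}_{t},\bm{x}_{t-1}).
$$
Summation over $t$ completes the proof.
\end{proof}

\subsection{Revision of Lower and Upper Boundaries}

The rule for the general case raises all components by the least common amount that makes a feasible vector available below, and then lowers them only as far as necessary.

\begin{theorem}
\label{T-upper}
Let $K_{1},\ldots,K_{T}\subseteq\mathbb{R}^{n}$ be nonempty closed tropically convex sets. Denote by $\theta_{t}$ the least $\theta\geq0$ for which $K_{t}$ contains a vector not exceeding $\theta\bm{x}_{t-1}$, and let $\bm{x}_{t}$ be the greatest vector in $K_{t}$ not exceeding $\theta_{t}\bm{x}_{t-1}$.

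Then, for every norm with property \eqref{I-norm} and every feasible sequence $\bm{z}_{t}$ with $\bm{z}_{0}=\bm{x}_{0}$,
$$
M(\bm{x})\leq\kappa M(\bm{z}).
$$
In particular, the rule is $(2n-1)$-competitive in all absolute norms with this property.
\end{theorem}
\begin{proof}
By Lemma~\ref{L-step}, the vector $\bm{x}_{t}$ exists and is the update of $\bm{x}_{t-1}$ for the indicator of $K_{t}$. We apply \eqref{I-step} with $\bm{z}=\bm{z}_{t}$, and then \eqref{I-Lip}, to write
\begin{align*}
\|\bm{x}_{t}-\bm{x}_{t-1}\|
&\leq
\Phi(\bm{z}_{t}-\bm{x}_{t-1})-\Phi(\bm{z}_{t}-\bm{x}_{t})
\\
&\leq
\Phi(\bm{z}_{t-1}-\bm{x}_{t-1})-\Phi(\bm{z}_{t}-\bm{x}_{t})+\kappa\|\bm{z}_{t}-\bm{z}_{t-1}\|.
\end{align*}
Adding these inequalities gives the first assertion, because $\Phi(\bm{z}_{0}-\bm{x}_{0})=0$ and $\Phi(\bm{z}_{T}-\bm{x}_{T})\geq0$. The second follows from Lemma~\ref{L-kappa}.
\end{proof}

The next result shows that the bound cannot be improved, even by a rule that remembers the entire history.

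\begin{theorem}
\label{T-lower}
Suppose that an online rule is $c$-competitive on the solution sets of those sequences of problems \eqref{P-static} in which $m=1$ and only $\bm{h}$ changes.

Then $c\geq n$ for every norm with property \eqref{I-norm}, and $c\geq2n-1$ for the norms $\ell_{\infty}$ and $\ell_{1}$.
\end{theorem}
\begin{proof}
After a translation, we may assume that $\bm{x}_{0}$ is the origin. Fix $L>0$ and $b\in\{0,L\}$. Take $\bm{A}=(0,\ldots,0)$, $p=q=L$ and $g_{j}=-b$, and start with $h_{j}=L$ for all $j$. The objective is $|\max_{j}x_{j}-L|$. As long as some $h_{j}$ equals $L$, the solutions are the feasible vectors that have a component equal to $L$.

For $t=1,\ldots,n$, let $j_{t}$ be an index at which the vector $\bm{x}_{t}$ chosen by the rule equals $L$. If $t<n$, form the next problem by reducing $h_{j_{t}}$ to $-b$. The indices $j_{1},\ldots,j_{n}$ are then distinct. The vector $\bm{z}$ with $L$ in position $j_{n}$ and $-b$ elsewhere solves all $n$ problems, and so the least total displacement is at most $\|\bm{z}\|$.

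The rule moves by at least $L$ at the first step. At step $t+1$, it moves by at least $L+b$, since component $j_{t}$ falls from $L$ to $-b$. For $b=0$, we thus have $\|\bm{z}\|=L$ and $M(\bm{x})\geq nL$. For $b=L$ and the norm $\ell_{\infty}$, we have $\|\bm{z}\|=L$ and $M(\bm{x})\geq(2n-1)L$.

For the norm $\ell_{1}$, take $b=0$. Each of the $n$ components rises from $0$ to $L$, and $n-1$ of them return to $0$, which again gives $M(\bm{x})\geq(2n-1)L$. In all cases, the constant $c_{0}$ becomes negligible as $L\to\infty$.
\end{proof}

Together with Lemma~\ref{L-kappa}, the two theorems determine the best competitive ratio, both for the solution sets of \eqref{P-static} and for all closed tropically convex sets:
\begin{center}
\begin{tabular}{ll}
Chebyshev norm $\ell_{\infty}$ and rectilinear norm $\ell_{1}$: & $2n-1$,
\\
tropical norm: & $n$,
\\
norm $\ell_{s}$ with a fixed $1<s<\infty$: & $n+o(n)$.
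\end{tabular}
\end{center}
The rule of Theorem~\ref{T-upper} does not depend on the norm, and so it attains these ratios simultaneously.

For the solution sets of \eqref{P-static}, the ratio $2n-1$ is achievable in every absolute norm, including the weighted ones. Indeed, an ordinary rescaling of each coordinate secures \eqref{I-norm}. The rescaled sets still contain all vectors between any element and the greatest one, and hence remain tropically convex.

\subsection{Problems with Penalties}

Allowing violations at a price raises the leading term of the best ratio from $2n$ to $3n$.

\begin{theorem}
\label{T-pen}
Let $f_{1},\ldots,f_{T}$ be penalties, and let $\bm{x}_{t}$ be the update \eqref{E-update} of $\bm{x}_{t-1}$ for $f_{t}$ with $\beta=(2n-1)/(n+1)$.

Then every sequence $\bm{z}_{t}$ with $\bm{z}_{0}=\bm{x}_{0}$ satisfies
$$
C(\bm{x})\leq3nC(\bm{z}).
$$
Conversely, any online rule that is $c$-competitive for problem \eqref{P-pen} on all sequences of penalties has
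$$
c\geq3n-2\sqrt{2n+2}-4.
$$
\end{theorem}
\begin{proof}
Write $H(\bm{x})=\sum_{t}f_{t}(\bm{x}_{t})$, so that $C=M+H$ with $M$ taken in the Chebyshev norm. For this norm, $\varphi=1$ and $\kappa\leq2n-1$. We may assume that $C(\bm{z})$ is finite. Summing \eqref{I-step} and \eqref{I-Lip} as in Theorem~\ref{T-upper}, we see that both $M(\bm{x})$ and $\beta H(\bm{x})$ are at most
$$
(2n-1)M(\bm{z})+(n+1)\beta H(\bm{z})=(2n-1)C(\bm{z}).
$$
Therefore, $C(\bm{x})\leq(1+1/\beta)(2n-1)C(\bm{z})=3nC(\bm{z})$.

We turn to the lower bound. Since indicators are penalties, Theorem~\ref{T-lower} gives $c\geq2n-1$, and we may assume that $n\geq3$. Let $\bm{x}_{0}$ be the origin, and fix a number $L\geq1$ and an integer $k$ with $1\leq k\leq n-1$. We construct one sequence of penalties and compare the rule with two competitors, of which one moves and the other pays penalties.

For a set $J\subseteq\{1,\ldots,n\}$ with at least two elements and an index $j\in J$, define
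$$
K(J,j)=\Bigl\{\bm{x}\in\mathbb{R}^{n}:x_{j}+2L\leq\max_{i\in J}x_{i}\leq L\Bigr\}.
$$
Both inequalities are preserved under tropical convex combinations. Hence the function $f_{J,j}$ that equals $0$ on the closed set $K(J,j)$ and $1$ elsewhere is a penalty. Let $\bm{b}^{(i)}$ be the vector with $L$ in position $i$ and $-L$ elsewhere. It belongs to $K(J,j)$ whenever $i\in J$ and $i\ne j$.

The sequence consists of $k$ phases, which are divided into rounds. Initially, $J=\{1,\ldots,n\}$. In a round, we select an index $j\in J$ at which the current vector of the rule has its largest component among those in $J$. We then present $f_{J,j}$ repeatedly until the rule responds with a vector in $K(J,j)$. A phase closes with the round after which all indices of $J$ but one have been selected in that phase. The remaining index, denoted $i_{l}$ for phase $l$, is then removed from $J$.

First, we estimate the displacement. Call $\max_{i\in J}x_{i}$ the level, where the maximum is evaluated between rounds and after any removal from $J$. The level is initially $0$, and is at most $L$ after every round. Suppose that a round with index $j$ changes the level from $\lambda$ to $\lambda'$. Component $j$ starts this round at $\lambda$. If the round does not close a phase, the component ends at or below $\lambda'-2L$. Otherwise, it ends at or below $\lambda'$, since $j$ stays in $J$. The differences $\lambda-\lambda'$ telescope, and so after $N$ rounds
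\begin{equation}
M(\bm{x})\geq2L(N-k)-L.
\label{I-rounds}
\end{equation}

Next, we verify that every phase is finite. In an endless phase, some $i\in J$ is never selected, and a competitor that moves to $\bm{b}^{(i)}$ has a bounded cost. The cost of the rule is unbounded, either through the penalties of an endless round or by \eqref{I-rounds}. This contradicts competitiveness.

Let $N$ and $T$ be the total numbers of rounds and steps. Phase $l$ has at least $n-l$ rounds, which gives $2(N-k)\geq k(2n-k-3)$. The rule pays a unit penalty at every step except the last one of each round, and thus $H(\bm{x})=T-N$. Combined with \eqref{I-rounds}, this yields
\begin{equation}
C(\bm{x})
\geq
T+(2L-1)(N-k)-L-k
\geq
T+\bigl(L-\tfrac{1}{2}\bigr)k(2n-k-3)-L-k.
\label{I-cost}
\end{equation}

At the first step of phase $l$, the first competitor raises component $i_{l}$ by $L$ and lowers all other components by $L$. During that phase, its component $i_{l}$ equals $(2-l)L\leq L$, and its other components in $J$ equal $-lL$. As $i_{l}$ is not selected in the phase, this competitor pays no penalty, and its cost is $kL$.

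For the second competitor, note that one of the $n-k$ indices that are never removed, say $i$, serves as the selected index in at most $T/(n-k)$ steps. Moving to $\bm{b}^{(i)}$ at once and staying there costs at most $L+T/(n-k)$. We conclude that
$$
C(\bm{x})-c_{0}\leq ckL,
\qquad
C(\bm{x})-c_{0}\leq c\Bigl(L+\frac{T}{n-k}\Bigr).
$$
Averaging these inequalities with the nonnegative weights $1-(n-k)/c$ and $(n-k)/c$, we obtain
$$
C(\bm{x})-c_{0}\leq(c-n+k)kL+(n-k)L+T.
$$
We compare this with \eqref{I-cost}, cancel $T$, divide by $kL$ and let $L\to\infty$ to arrive at
$$
c\geq3n-2k-2-\frac{n+1}{k}.
$$
The choice $k=\lceil\sqrt{(n+1)/2}\,\rceil$, which is admissible for $n\geq3$, gives the stated bound.
\end{proof}

For $n=1$, the ratio $3$ agrees with that of the memoryless algorithm for convex functions in \cite{Bansal2015}. We do not determine the lower-order term of the best ratio in problem \eqref{P-pen}, nor the best ratios for randomized rules.

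\section{Applications and Examples}
\label{S-AE}

We now specialize the rules to problem \eqref{P-static}, where they reduce to direct formulae, and try them on the approximation problem of \cite{KZ2013}.

\subsection{Approximation under Revised Boundaries}

Suppose that $\bm{x}\in\mathbb{R}^{n}$ is the current vector of start times and a new problem \eqref{P-static} is announced. Any of its data may differ from the previous ones. The formula below uses matrix sparsification, a device employed for related problems in \cite{Krivulin2018}.

\begin{lemma}
\label{L-direct}
Let $\mu$ be given by \eqref{E-mu} and $\bm{w}=\bm{w}(\mu)$. Let $\widehat{\bm{A}}$ be obtained from $\bm{A}$ by replacing with $-\infty$ all entries for which $a_{ij}+w_{j}<p_{i}-\mu$. Denote
$$
\theta=0\oplus\bm{x}^{-}\bm{g}\oplus\mu^{-1}(\widehat{\bm{A}}\bm{x})^{-}\bm{p}.
$$

Then the rule of Theorem~\ref{T-upper} replaces $\bm{x}$ with the solution
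\begin{equation}
\bm{y}=(\theta^{-1}\bm{x}^{-}\oplus\mu^{-1}\bm{q}^{-}\bm{A}\oplus\bm{h}^{-})^{-},
\label{E-direct}
\end{equation}
and no solution is closer to $\bm{x}$ in the Chebyshev distance.
\end{lemma}
\begin{proof}
Since $\bm{w}\in S(\mu)$, every row of $\widehat{\bm{A}}$ has a finite entry. For a real $\tau$, the set $S(\mu)$ has an element not exceeding $\tau\bm{x}$ if and only if it contains the component-wise minimum of $\tau\bm{x}$ and $\bm{w}$. This minimum is then the greatest such element.

The minimum belongs to $S(\mu)$ exactly when $\tau\bm{x}\geq\bm{g}$ and, for every $i$, some $j$ satisfies both $a_{ij}+w_{j}\geq p_{i}-\mu$ and $a_{ij}+\tau+x_{j}\geq p_{i}-\mu$. These requirements read $\tau\geq\bm{x}^{-}\bm{g}$ and $\tau\geq\mu^{-1}(\widehat{\bm{A}}\bm{x})^{-}\bm{p}$. The least nonnegative $\tau$ that meets them is $\theta$, which proves \eqref{E-direct}.

Any solution $\bm{z}$ has $\sigma(\bm{z}-\bm{x})\geq\theta$ and $\bm{z}\leq\bm{w}$, so that $\rho(\bm{z},\bm{x})\geq\theta\oplus\bm{w}^{-}\bm{x}$. As $y_{j}-x_{j}=\min\{\theta,w_{j}-x_{j}\}$, the vector $\bm{y}$ attains this bound.
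\end{proof}

One step thus takes $O(mn)$ operations. As an illustration, we use the data of \cite[Section~5.2]{KZ2013}, and start from the solution obtained there:
$$
\bm{A}
=
\begin{pmatrix}
1&-1&1\\
3&1&0\\
0&0&2
\end{pmatrix},
\qquad
\bm{p}=\bm{q}
=
\begin{pmatrix}3\\4\\4\end{pmatrix},
\qquad
\bm{u}
=
\begin{pmatrix}1\\3\\2\end{pmatrix},
\qquad
\bm{x}_{0}
=
\begin{pmatrix}2\\4\\3\end{pmatrix}.
$$

Let the boundaries first become $\bm{g}=(0,0,0)^{T}$ and $\bm{h}=(0,1,3)^{T}$. Then $\mu=1$ and $\bm{w}=\bm{h}\leq\bm{x}_{0}$, which gives $\theta=0$ and $\bm{x}_{1}=(0,1,3)^{T}$.

Next, let the upper boundary be relaxed to $\bm{h}=(3,3,3)^{T}$. We now have $\mu=0$ and
$$
\bm{w}
=
\begin{pmatrix}1\\3\\2\end{pmatrix},
\qquad
\widehat{\bm{A}}
=
\begin{pmatrix}
-\infty&-\infty&1\\
3&1&-\infty\\
-\infty&-\infty&2
\end{pmatrix},
\qquad
\widehat{\bm{A}}\bm{x}_{1}
=
\begin{pmatrix}4\\3\\5\end{pmatrix}.
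$$
It follows that $\theta=1$ and $\bm{x}_{2}=(1,2,2)^{T}$. This vector solves $\bm{A}\bm{x}=\bm{p}$ and lies at distance $1$ from $\bm{x}_{1}$, whereas the greatest solution $\bm{w}$ lies at distance $2$.

\subsection{Approximation with a Fixed Fine}

Suppose that a vector which does not solve the current problem may be used on payment of a fine $\gamma>0$. The function that equals $0$ on $S(\mu)$ and $\gamma$ elsewhere is a penalty, and so Theorem~\ref{T-pen} applies.

\begin{lemma}
Let $\theta$ and $\bm{y}$ be as in Lemma~\ref{L-direct}, and $\beta=(2n-1)/(n+1)$.

Then the $3n$-competitive rule replaces $\bm{x}$ with the vector that has the components
$$
x_{j}+\min\{\theta,\beta\gamma\}-\min\{\theta+x_{j}-y_{j},\beta\gamma\}.
$$
\end{lemma}
\begin{proof}
By Lemmas~\ref{L-step} and~\ref{L-direct}, the infima that define $\delta_{0}$ and $\delta_{j}$, when restricted to $S(\mu)$, are $\theta$ and $\theta+x_{j}-y_{j}$. Outside $S(\mu)$, the expressions under the infima are at least $\beta\gamma$, and at $\bm{z}=\bm{x}$ they are at most $\beta\gamma$. Hence $\delta_{0}$ and $\delta_{j}$ are the two minima in the statement, and \eqref{E-update} gives the result.
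\end{proof}

In the second step of the above example, take $\gamma=4/5$, so that $\beta\gamma=1$. The rule moves from $(0,1,3)^{T}$ to $(1,2,3)^{T}$ and pays the fine. If the same problem is presented once more, it reaches the solution $(1,2,2)^{T}$.

\end{document}
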